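\documentclass[aps]{revtex4}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the local spectral statistics of products of complex Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akemann, Burda and Kieburg determined the local singular value statistics of a product of $M$ independent complex $N\times N$ Ginibre matrices when $M$ and $N$ both tend to infinity. They found picket fence statistics at the hard edge, and a transition from picket fence to GUE statistics in the bulk and at the soft edge. We prove all seven of their limits from two elementary estimates. A Gaussian approximation of a power of the Gamma function gives the three picket fence limits, in the weak sense, and the two critical kernels. The latter appear directly as kernels of Dyson's Brownian motion. A convexity estimate on two perpendicular straight lines gives the Airy-kernel and the sine-kernel, the second one from the deep bulk up to any distance from the soft edge that is large on the Airy scale. The Airy limit is centred at the exact edge $N^M(M+1)^{M+1}/M^M$.
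\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A spectrum can be set in motion by adding random matrices or by multiplying them. Adding Gaussian Hermitian matrices leads to Dyson's Brownian motion. The solvable prototype of a multiplicative evolution is the product of $M$ independent complex Ginibre matrices of size $N\times N$, whose singular values form a determinantal point process~\cite{AKW,AIK}. For fixed $M$ and $N\to\infty$ one finds the Meijer-$G$ kernel at the hard edge~\cite{KZ}, the sine-kernel in the bulk and the Airy-kernel at the soft edge~\cite{LWZ}. For fixed $N$ and $M\to\infty$ the Lyapunov exponents freeze at deterministic positions~\cite{ABK0}.

Akemann, Burda and Kieburg~\cite{ABKletter,ABK} described the whole spectrum in the double limit $M,N\to\infty$. Their main result is that the local statistics at the position $k\in\{1,\ldots,N\}$ is governed by $a=\lim k/M$, as follows.
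\begin{center}
\begin{tabular}{l|c|c|c}
 & $a=0$ & $0<a<\infty$ & $a=\infty$\\ \hline
hard edge & picket fence & -- & --\\
bulk & picket fence & critical bulk kernel & sine-kernel\\
soft edge & picket fence & critical soft edge kernel & Airy-kernel
\end{tabular}
\end{center}
Moreover, the two critical kernels are those of Dyson's Brownian motion started from equidistant points.

The derivation in~\cite{ABK} goes through the seven entries one by one. It uses saddle point approximations without complete error bounds, and a monotonicity property of the Digamma function that is supported numerically. The closest rigorous work is that of Liu, Wang and Wang~\cite{LWW}. They treat the soft edge in all three regimes, the critical bulk for $N\propto M$, and the sine-kernel at a fixed value of the angle $\theta$ in~\eqref{zeta} below. Their method is steepest descent, with contours adapted to each regime and split into local and global parts. It was extended to other products in~\cite{GL,Gu}.

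Here we prove the entire table with two estimates. For $a<\infty$ we write the kernel in terms of Lagrange polynomials. The only factor that depends on $M$ is then a power of the Gamma function, and it becomes Gaussian (Lemma~\ref{lem:gauss}). One application of dominated convergence yields five entries of the table. The limit is already in the form of a Brownian kernel, so the duality needs no resummation. For $a=\infty$ we use the fact that the second derivative of the action is $(M+1)/z+1/(N-z)$. Depending on the position of the saddle point, its real part is positive on an upright cross, or its imaginary part is positive on a diagonal cross. This gives one cubic bound (Lemma~\ref{lem:cross}) which survives when the two saddle points merge. It covers the deep bulk, the mesoscopic region near the soft edge and the edge itself, with no curved contours and no shrinking neighbourhoods.

Several ingredients are borrowed. The sum representation of the kernel, the Digamma unfolding and the idea of a Gaussian approximation for $a<\infty$ come from~\cite{ABK}. Gaussian averages of Lagrange functions describe Dyson's Brownian motion in the work of Johansson~\cite{J} and of Katori and Tanemura~\cite{KT}. Its bulk limit for equidistant initial points is due to~\cite{J}, and its edge limit is proved in~\cite{Ahn,Rahman}. The parametrisation of the saddle point is that of~\cite{TN,LWZ}. Obtaining the sine-kernel as the residue between two crossing contours is standard, see~\cite{Ok,LWZ}. Our contribution is the common treatment of all cases with $a<\infty$ and the uniform convexity argument for $a=\infty$.

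We consider only independent, square, complex Gaussian factors. We address neither the universality conjecture of~\cite{ABK} for other factors nor the law of the largest singular value, for which see~\cite{LWW,Ahn}. Two scalings in~\cite{ABK} have to be made precise, namely the centre of the Airy limit and the lower end of the sine regime.

Section~\ref{sec:prel} introduces the kernel, and Sec.~\ref{sec:unfolding} gives the unfolding and the two main theorems. They are proved in Secs.~\ref{sec:gauss} and~\ref{sec:gue}. In Sec.~\ref{sec:duality} we recover the explicit critical kernels and the duality, and Sec.~\ref{sec:summary} concludes. The kernel is derived in Appendix~\ref{app:kernel}. Appendix~\ref{app:compare} matches our variables with those of~\cite{ABK} and explains the two scalings just mentioned.

\section{Preliminaries}\label{sec:prel}

Let $X_1,\ldots,X_M\in\mathbb{C}^{N\times N}$ be independent, each with density $\pi^{-N^2}\exp[-\operatorname{tr}XX^\dagger]$, and put
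\begin{equation}
Y=(X_M\cdots X_1)^\dagger X_M\cdots X_1,\qquad m=M+1.
\end{equation}
We work with the eigenvalues of $\ln Y$. Their $r$-point correlation functions are $\det[K(x_i,x_l)]_{i,l=1}^r$, where
\begin{equation}\label{kernel}
K(x,x')=\sum_{j=1}^N\int\frac{dt}{2\pi i}\,\ell_j(t)\,\frac{\Gamma(t)^M}{\Gamma(j)^M}\,e^{xj-x't},
\end{equation}
see Appendix~\ref{app:kernel}. The integral runs upwards along any vertical line in $\Re t>0$. The $\ell_j$ are the Lagrange polynomials of the nodes $1,\ldots,N$. With $\sinc t=\sin(\pi t)/(\pi t)$, Euler's reflection formula gives
\begin{equation}\label{lagrange}
\ell_j(t)=\prod_{l\neq j}\frac{t-l}{j-l}=\sinc(t-j)\,\frac{\Gamma(t)\Gamma(N+1-t)}{\Gamma(j)\Gamma(N+1-j)}.
\end{equation}
Multiplying a kernel by a gauge factor $g(x)/g(x')$ leaves all correlation functions unchanged.

We write $\psi=\Gamma'/\Gamma$ and use the classical formulas for the Gamma and Airy functions~\cite{NIST}. Limits are taken along an arbitrary sequence with $M,N\to\infty$, and inequalities are meant to hold far enough along it. The positive constants $c,C$ do not depend on $M$ or $N$ and may change from line to line.

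\section{Unfolding and Limiting Kernels}\label{sec:unfolding}

\subsection{The Case: $a<\infty$}

Choose a position $k\in\{1,\ldots,N\}$ and put $n=N+1-k$. To each part of the spectrum we attach a lattice $\Lambda$, an interval $I$ and entire functions $L_j$, $j\in\Lambda$:
\begin{equation}\label{cases}
\begin{array}{lllll}
\text{hard edge:}& k=1,& \Lambda=\{0,1,2,\ldots\},& I=(-1,\infty),& L_j(t)=\sinc(t-j),\\[2pt]
\text{bulk:}& k,n\to\infty,\quad& \Lambda=\mathbb{Z},& I=\mathbb{R},& L_j(t)=\sinc(t-j),\\[2pt]
\text{soft edge:}& k=N,& \Lambda=\{0,-1,-2,\ldots\},\quad& I=\mathbb{R},& L_j(t)=\sinc(t-j)\,\Gamma(1-t)/\Gamma(1-j).
\end{array}
\end{equation}
In each case $L_j(l)=\delta_{jl}$ for $j,l\in\Lambda$. We use the same unfolding for all three,
\begin{equation}\label{unfold}
x(\xi)=m\,\psi(k+\xi)-\ln n,\qquad \sigma_\xi^2=\frac{dx}{d\xi}=m\,\psi'(k+\xi).
\end{equation}
A kernel for the unfolded eigenvalues is
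\begin{equation}
\widehat K(\xi,\eta)=\frac{g(\xi)}{g(\eta)}\,\sigma_\xi\sigma_\eta\,K\big(x(\xi),x(\eta)\big),\qquad g(\xi)=\Gamma(k+\xi)^m e^{-m(k+\xi)\psi(k+\xi)}.
\end{equation}
Let $\Phi_a(\xi)=e^{-\xi^2/(2a)}/\sqrt{2\pi a}$ and $\Phi_0=\delta$. Angular brackets denote the average over a standard real Gaussian variable $Z$.

\begin{theorem}\label{thm:finite}
Let $M,N\to\infty$ with $k/M\to a\in[0,\infty)$, in any of the cases~\eqref{cases}. Then
\begin{equation}\label{limit}
\widehat K(\xi,\eta)\longrightarrow\cK_a(\xi,\eta)=\sum_{j\in\Lambda}\Phi_a(\xi-j)\,\big\langle L_j(\eta+i\sqrt a\,Z)\big\rangle .
\end{equation}
For $a>0$ the convergence is locally uniform. For $a=0$ it holds after integration in $\xi$ against any continuous function with compact support in $I$, locally uniformly in $\eta\in I$. In that case the correlation functions converge to those of the picket fence,
\begin{equation}\label{pf}
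\det\big[\widehat K(\xi_i,\xi_l)\big]_{i,l=1}^r\longrightarrow\sum_{\substack{j_1,\ldots,j_r\in\Lambda\\ \text{distinct}}}\ \prod_{i=1}^r\delta(\xi_i-j_i),
\end{equation}
when tested against continuous functions with compact support in $I^r$.
\end{theorem}

At the hard edge $a=0$, whatever the relation between $M$ and $N$.

\subsection{The Case: $a=\infty$}

Now the position is labelled by an angle $\theta\in[0,\pi)$, which may depend on $M$ and $N$. Define
\begin{equation}\label{zeta}
\zeta=u+i\rho=N\,\frac{\sin\theta}{\sin(M\theta/m)}\,e^{i\theta/m},\qquad
y_0=\frac{\zeta^m}{\zeta-N}=N^M\frac{\sin^m\theta}{\sin(\theta/m)\sin^M(M\theta/m)}.
\end{equation}
By the law of sines, $\zeta$ is the point with $\arg\zeta=\theta/m$ and $\arg(\zeta-N)=\theta$. At $\theta=0$ we take the limit, so that $\zeta=mN/M$ and $y_0$ is the soft edge
\begin{equation}
y_+=N^M m^m/M^M.
\end{equation}
Every base point in $(0,y_+]$ is of the form $y_0$, because $y_0\to0$ as $\theta\to\pi$. The number $u$ takes the role of $k$. In this subsection and in Sec.~\ref{sec:gue} we write
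\begin{equation}
a=\frac um,\qquad \lambda=(2a^2)^{1/3},\qquad
\widetilde K(\alpha,\beta)=e^{-(u+1/2)(\alpha-\beta)}K(\ln y_0+\alpha,\ln y_0+\beta).
\end{equation}

\begin{theorem}\label{thm:gue}
Let $M,N\to\infty$ and $a\to\infty$. Uniformly for real $\alpha,\beta=\cO(1/\lambda)$,
\begin{equation}\label{master}
\widetilde K(\alpha,\beta)=\frac{\sin[\rho(\alpha-\beta)]}{\pi(\alpha-\beta)}+\cO(\lambda).
\end{equation}
Furthermore, the following limits hold locally uniformly in $\xi,\eta\in\mathbb{R}$.
\begin{itemize}
\item[(i)] If $(1-y_0/y_+)(N/M)^{2/3}\to\infty$, then $\rho/\lambda\to\infty$ and
\begin{equation}\label{sine}
\frac\pi\rho\,\widetilde K\Big(\frac{\pi\xi}\rho,\frac{\pi\eta}\rho\Big)\longrightarrow\frac{\sin[\pi(\xi-\eta)]}{\pi(\xi-\eta)}.
\end{equation}
\item[(ii)] If $\theta=0$, so that $y_0=y_+$ and $a=N/M$, then
\begin{equation}\label{airy}
\frac1\lambda\,\widetilde K\Big(\frac\xi\lambda,\frac\eta\lambda\Big)\longrightarrow\int_0^\infty dw\,\Ai(\xi+w)\Ai(\eta+w).
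\end{equation}
\end{itemize}
\end{theorem}

In case (i), the diagonal of~\eqref{master} shows that the normalised level density of $Y$ at $y_0$ is asymptotic to $\rho/(\pi Ny_0)$. For fixed $\theta\in(0,\pi)$ this is asymptotic to $\theta/(\pi my_0)$, the mesoscopic density found in~\cite{ABK}.

\section{Picket Fence and Critical Statistics}\label{sec:gauss}

Replace $j$ by $k+j$ in~\eqref{kernel} and integrate along $t=k+\eta+iv/\sigma_\eta$, $v\in\mathbb{R}$. With~\eqref{lagrange} this gives the exact formula
\begin{equation}\label{pq}
\begin{gathered}
\widehat K(\xi,\eta)=\sum_{j=1-k}^{n-1}p_j(\xi)\,q_j(\eta),\\
p_j(\xi)=\frac{\sigma_\xi}{\sqrt{2\pi}}\,e^{-D_\xi(j-\xi)},\qquad
q_j(\eta)=\int_{-\infty}^\infty\frac{dv}{\sqrt{2\pi}}\,L_j^{(n)}\Big(\eta+\frac{iv}{\sigma_\eta}\Big)\,e^{D_\eta(iv/\sigma_\eta)},
\end{gathered}
\end{equation}
where
\begin{gather}
D_\xi(w)=m\big[\ln\Gamma(k+\xi+w)-\ln\Gamma(k+\xi)-w\,\psi(k+\xi)\big],\\
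L_j^{(n)}(t)=\sinc(t-j)\,\frac{G_n(-t)}{G_n(-j)},\qquad G_n(t)=\frac{\Gamma(n+t)}{\Gamma(n)\,n^t}.
\end{gather}
Fix a compact interval $J\subset I$.

\begin{lemma}\label{lem:gauss}
Under the assumptions of Theorem~\ref{thm:finite}, the following holds uniformly in $\xi\in J$. First, $\sigma_\xi^{-2}\to a$, and $D_\xi(w/\sigma_\xi)\to w^2/2$ locally uniformly in $w\in\mathbb{C}$. Second, for each $A>0$ there is a $C$ such that
\begin{equation}\label{tails}
D_\xi(v/\sigma_\xi)\geq A|v|-C,\qquad -\Re D_\xi(iv/\sigma_\xi)\geq A|v|-C
\end{equation}
for real $v$, with $k+\xi+v/\sigma_\xi>0$ in the first inequality.
\end{lemma}

\begin{proof}
Put $b=k+\xi\geq c$. From $1/b\leq\psi'(b)\leq1/b+1/b^2$ we get $\sigma_\xi^{-2}\to a$, $\sigma_\xi^2\leq Cm/b$ and $\varepsilon:=1/(b\sigma_\xi)\to0$. The Weierstrass product gives
\begin{equation}\label{weier}
D_\xi(w)=m\sum_{l\geq0}\Big[\frac w{b+l}-\ln\Big(1+\frac w{b+l}\Big)\Big].
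\end{equation}
For $|w|\leq b/2$ this equals $\frac12\sigma_\xi^2w^2[1+\cO(|w|/b)]$, which proves the convergence.

For real $\tau>-b$ we have $D_\xi''(\tau)=m\psi'(b+\tau)\geq m/(b+\tau)$. For all real $\tau$, Eq.~\eqref{weier} and $\ln(1+x)\geq x/(1+x)$ give
\[
-\Re D_\xi(i\tau)=\frac m2\sum_{l\geq0}\ln\Big(1+\frac{\tau^2}{(b+l)^2}\Big)\geq\frac m2\sum_{l\geq0}\frac{\tau^2}{(b+|\tau|+l)^2}.
\]
Hence both $D_\xi(\tau)$ and $-\Re D_\xi(i\tau)$ are at least $m\tau^2/[2(b+|\tau|)]$. At $\tau=v/\sigma_\xi$ this is at least $cv^2/(1+\varepsilon|v|)$, and~\eqref{tails} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We begin with the factor $L_j^{(n)}$. The recursion of the Gamma function, Euler's integral and Stirling's formula show, respectively, that
\begin{equation}\label{Gfacts}
\begin{gathered}
G_n(j)\geq1\ \text{ for integers } j>-n,\qquad |G_n(t)|\leq G_n(\Re t)\ \text{ for }\Re t>-n,\\
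G_n\to1\ \text{ locally uniformly as } n\to\infty.
\end{gathered}
\end{equation}
At the hard edge and in the bulk it follows that
\begin{equation}\label{Lfacts}
L_j^{(n)}\to L_j\ \text{ locally uniformly},\qquad |L_j^{(n)}(t)|\leq Ce^{\pi|\Im t|}\quad\text{for }\Re t\in J\text{ and all }j<n.
\end{equation}
At the soft edge $n=1$ and
\begin{equation}\label{Lsoft}
L_j^{(1)}(t)=L_j(t)=\frac{(-1)^j}{|j|!\,(t-j)\,\Gamma(t)}.
\end{equation}
Here~\eqref{Lfacts} holds too. Indeed, $1/\Gamma(t)=\cO(e^{\pi|\Im t|})$ in vertical strips, and the maximum principle covers $|t-j|<1$.

Since $\sigma_\eta\geq c$, Lemma~\ref{lem:gauss} and~\eqref{Lfacts} bound the integrand of $q_j$ by $Ce^{-|v|}$. So $|q_j|\leq C$ on $J$ for all $j$, and by dominated convergence
\[
q_j(\eta)\longrightarrow\big\langle L_j(\eta+i\sqrt a\,Z)\big\rangle\quad\text{uniformly on }J.
\]
The lemma also gives $p_j(\xi)\leq C\sigma_\xi e^{-\sigma_\xi|j-\xi|}$. For large $R$, the terms with $|j|>R$ therefore contribute $\cO(e^{-cR})$ to~\eqref{pq}, uniformly on $J^2$.

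It remains to find the limit of $p_j$ for fixed $j\in\Lambda$. If $a>0$, the lemma gives $p_j(\xi)\to\Phi_a(\xi-j)$ uniformly on $J$. If $a=0$, enlarge $J$ to contain $j$ in its interior and substitute $\xi=j+v/\sigma_j$. The ratio $\sigma_\xi/\sigma_j$ stays between $c$ and $C$ on $J$ and tends to $1$ for fixed $v$, because $|\psi''(b)|\leq2\psi'(b)/b$. So $p_j(\xi)/\sigma_j\to\Phi_1(v)$ with the majorant $Ce^{-c|v|}$, which means $p_j(\xi)\to\delta(\xi-j)$. This proves~\eqref{limit}. Finally,~\eqref{pf} follows from the same limits and bounds, since
\[
\det\big[\widehat K(\xi_i,\xi_l)\big]=\sum_{j_1,\ldots,j_r}\det\big[q_{j_i}(\xi_l)\big]\prod_{i=1}^rp_{j_i}(\xi_i),
\]
and $\det[L_{j_i}(j_l)]$ equals $1$ for distinct indices and $0$ otherwise.
\end{proof}

\section{Sine- and Airy-Kernel}\label{sec:gue}

This section proves Theorem~\ref{thm:gue}.

\subsection{The Action}

For $\Re z>0$ and $\Im z\geq0$, with $\arg(z-N)\in[0,\pi]$, define
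\begin{equation}
\cS(z)=mz(\ln z-1)-(z-N)\big(\ln(z-N)-1\big)-z\ln y_0,\qquad h(z)=\Re[\cS(z)-\cS(\zeta)].
\end{equation}
Then
\begin{equation}\label{derivs}
\cS'(z)=m\ln z-\ln(z-N)-\ln y_0,\qquad \cS'(\zeta)=0,\qquad \cS''(z)=\frac mz+\frac1{N-z}.
\end{equation}
The function
\begin{equation}
f(z)=(2\pi)^{-M/2}e^{-\Re\cS(\zeta)}\,\frac{\Gamma(z+\frac12)^m}{\Gamma(z+\frac12-N)}\,y_0^{-z}
\end{equation}
is analytic in $\Re z>0$, real on the real axis, and vanishes exactly at $z_j=j-\frac12$, $j=1,\ldots,N$. Shifting $t$ by $\frac12$ in~\eqref{kernel} gives
\begin{equation}\label{fkernel}
\widetilde K(\alpha,\beta)=\sum_{j=1}^N\int\frac{dt}{2\pi i}\,\frac{f(t)}{f'(z_j)}\,\frac{e^{\alpha(z_j-u)-\beta(t-u)}}{t-z_j}.
\end{equation}
The reason for the shift is that Stirling's formula, $\Gamma(w+\frac12)=\sqrt{2\pi}\,e^{w\ln w-w+\epsilon(w)}$, holds with $|\epsilon(w)|\leq C/(1+|w|)$ on the whole half plane $\Re w\geq0$. Together with the reflection formula it yields
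\begin{equation}\label{stirling}
f(z)=e^{\cS(z)-\Re\cS(\zeta)+m\epsilon(z)}\times
\begin{cases}e^{-\epsilon(z-N)},&\Re z\geq N,\\ (1+e^{2\pi iz})\,e^{\epsilon(N-z)},&\Re z\leq N.\end{cases}
\end{equation}
In the region $\Re z\geq u/2$, $\Im z\geq0$ we have $m\epsilon(z)=\cO(1/a)$. In that region, therefore,
\begin{equation}\label{fbounds}
|f(z)|\leq Ce^{h(z)},\qquad |f'(z_j)|\geq ce^{h(z_j)},\qquad |f(z)|\geq ce^{h(z)}\ \text{ if }\min_j|z-z_j|\geq\tfrac14.
\end{equation}

\subsection{Two Crosses}

Since $\rho=ma\tan(\theta/m)$, we have $a\theta\leq\rho\leq1.1\,a\theta$. Using also $\arg(\zeta-N)=\theta$, we find
\begin{equation}\label{geometry}
\begin{array}{lll}
\theta>\pi/2:\quad& u<N,\quad& \pi a/2\leq\rho\leq4a,\\[2pt]
\theta\leq\pi/2:& u\geq N,& \rho\leq|\zeta-N|\leq2a.
\end{array}
\end{equation}
We choose an upward contour $\gamma_t$ and a closed counter-clockwise contour $\gamma_s$. Both are symmetric about the real axis, and we describe their upper halves. Put $u_-=\lfloor u-10a\rfloor$.
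\begin{itemize}
\item \emph{Upright cross, for $\theta>\pi/2$.} The contour $\gamma_t$ is the vertical line through $\zeta$. The contour $\gamma_s$ rises vertically from $u_+=\lceil u+10a\rceil$ to the height $\rho$, runs horizontally through $\zeta$, and descends vertically to $u_-$.
\item \emph{Diagonal cross, for $\theta\leq\pi/2$.} The contour $\gamma_t$ runs with slope $1$ from $u-\rho$ through $\zeta$ to the height $10a$, and continues vertically. The contour $\gamma_s$ runs with slope $-1$ from $u_+=u+\rho$ through $\zeta$ until $\Re s=u_-$, and descends vertically to $u_-$.
\end{itemize}
We call the straight pieces issuing from $\zeta$ the \emph{arms}, where the rising arm of $\gamma_t$ ends at the height $10a$. What remains is the vertical \emph{tail} of $\gamma_t$ and the vertical \emph{sides} of $\gamma_s$. The contour $\gamma_s$ keeps a distance at least $\frac14$ from all $z_j$, because its sides have integer real part and its diagonal meets the real axis at $u_+\geq N$. Let $r(z)=r(\bar z)$ be the arc length from $\zeta$ to a point $z$ on the upper half of either contour.

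\begin{lemma}\label{lem:cross}
Let $M$ and $a$ be large, and put $\omega(r)=\min\{r^3/a^2,r\}$. For $s$ and $t$ on the upper halves of $\gamma_s$ and $\gamma_t$,
\begin{equation}
h(s)\geq c\,\omega(r(s)),\qquad h(t)\leq-c\,\omega(r(t)),\qquad |s-t|\geq c\,[r(s)+r(t)].
\end{equation}
\end{lemma}

\begin{proof}
Everything except the tail lies in the disc $|z-u|\leq20a$. As $u=ma$, in its upper half we have
\[
\Re(m/z)\geq0.9/a,\qquad m\arg z\geq0.9\,\Im z/a,\qquad m/|z|^2=o(a^{-2}).
\]

\emph{Arms.} Along an arm with unit direction $d$, Taylor's formula reads
\begin{equation}\label{taylor}
h(\zeta+rd)=\int_0^r(r-w)\,\Re\big[d^2\cS''(\zeta+wd)\big]\,dw.
\end{equation}
For the upright cross, $d^2=1$ on $\gamma_s$ and $d^2=-1$ on $\gamma_t$. The real part of $1/(N-z)$ is positive on the vertical arms, and at least $-1/(2\rho)\geq-1/(\pi a)$ on the horizontal ones. So $\Re\cS''\geq1/(2a)$, which gives $h\geq r^2/(4a)$ on $\gamma_s$ and $h\leq-r^2/(4a)$ on $\gamma_t$. This suffices because $r\leq20a$.

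For the diagonal cross, $d^2=-i$ on $\gamma_s$ and $d^2=i$ on $\gamma_t$. Here $|z-N|\leq22a$, so
\begin{equation}\label{ImS}
\Im\cS''(z)=\Big(\frac1{|z-N|^2}-\frac m{|z|^2}\Big)\Im z\geq\frac{c}{a^2}\Im z.
\end{equation}
Since $\Im(\zeta+wd)\geq\min\{w,r-w\}/\sqrt2$, Eq.~\eqref{taylor} gives $h\geq cr^3/a^2$ on $\gamma_s$ and $h\leq-cr^3/a^2$ on $\gamma_t$.

\emph{Tail and sides.} The derivative of $h$ in the upward direction is
\[
-\Im\cS'(z)=\arg(z-N)-m\arg z\leq\pi-m\arg z.
\]
The tail starts with $h\leq-ca$, and on it $m\arg z\geq9$. So $h$ decreases there at least at unit rate, as required. On a side, going down from its top at height $V$ to the height $v$ changes $h$ by at least $\int_v^V(0.9\,w/a-\pi)\,dw$. For the upright cross this is at least $-\pi\rho\geq-13a$, while $h\geq25a$ at the top. For the diagonal cross it is non-negative, because $V\geq10a$. In both cases $h\geq ca\geq c'r$ on the sides.

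\emph{Separation.} If $s$ and $t$ both lie on arms, then $|s-t|^2=r(s)^2+r(t)^2$. Otherwise $|s-t|\geq6a$ by~\eqref{geometry}, while $r(s)\leq Ca$ and $r(t)\leq Ca+|s-t|$.
\end{proof}

We have $\omega(\lambda r)=\min\{2r^3,\lambda r\}$ and $\lambda\to\infty$. For $\alpha,\beta=\cO(1/\lambda)$, the lemma and~\eqref{fbounds} thus imply
\begin{equation}\label{majorant}
\Big|\frac{e^{\alpha(s-u)}}{f(s)}\Big|\leq Ce^{-r(s)/\lambda},\qquad
\big|f(t)e^{-\beta(t-u)}\big|\leq Ce^{-r(t)/\lambda},\qquad
\frac1{|t-s|}\leq\frac C{r(s)+r(t)}.
\end{equation}
By reflection in the real axis these bounds hold on the full contours.

Next we show that the zeros outside $\gamma_s$ are negligible. For $0<w<N$ and $1\leq j<N$, direct computation gives
\begin{equation}\label{ratio}
e^{h'(w)}=\Big(\frac w{|\zeta|}\Big)^m\,\frac{|\zeta-N|}{N-w},\qquad \Big|\frac{f'(z_{j+1})}{f'(z_j)}\Big|=e^{h'(j)}.
\end{equation}
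If $w\leq u-10a$, the first factor is at most $e^{-10}$, and the second is at most $1$ by~\eqref{geometry}. If $u+10a\leq w<N$, the first factor is at least $[(m+10)/(m+4)]^m\geq e$, and the second is at least $1$. This second range, like the zeros to the right of $\gamma_s$, occurs only for the upright cross. Now $h(u_\pm)\geq ca$ at the foot of a side, and $h$ increases from there outwards. By~\eqref{fbounds}, the first zero beyond a side has $|f'(z_j)|\geq ce^{ca}$. By~\eqref{ratio}, each further step outwards gains a factor $e$ or more. Hence $|f'(z_j)|\geq ce^{c|z_j-u|}$ for all outer zeros. Since $\alpha\to0$,
\begin{equation}\label{outer}
\sum_{z_j\text{ outside }\gamma_s}\Big|\frac{e^{\alpha(z_j-u)}}{f'(z_j)}\Big|=\cO(e^{-ca}).
\end{equation}

\subsection{Sine-Kernel}

Each integrand in~\eqref{fkernel} is analytic in $\Re t>0$ and decays exponentially in vertical strips, so we may integrate along $\gamma_t$. The outer zeros have distance at least $1$ from $\gamma_t$. By~\eqref{majorant} and~\eqref{outer} they contribute $\cO(\lambda e^{-ca})=o(1)$. For the inner zeros and $t\notin\gamma_s$, the residue theorem gives
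\[
\sum_{z_j\text{ inside }\gamma_s}\frac{e^{\alpha(z_j-u)}}{f'(z_j)(t-z_j)}
=\oint_{\gamma_s}\frac{ds}{2\pi i}\,\frac{e^{\alpha(s-u)}}{f(s)(t-s)}+\mathbf{1}_{\{t\text{ inside }\gamma_s\}}\frac{e^{\alpha(t-u)}}{f(t)}.
\]
The part of $\gamma_t$ inside $\gamma_s$ leads from $\bar\zeta$ to $\zeta$. Therefore
\begin{equation}\label{split}
\widetilde K(\alpha,\beta)=\int_{\bar\zeta}^{\zeta}\frac{dt}{2\pi i}\,e^{(\alpha-\beta)(t-u)}
+\int_{\gamma_t}\frac{dt}{2\pi i}\oint_{\gamma_s}\frac{ds}{2\pi i}\,\frac{f(t)}{f(s)}\,\frac{e^{\alpha(s-u)-\beta(t-u)}}{t-s}+o(1).
\end{equation}
The first term is the main term of~\eqref{master}. By~\eqref{majorant} the second is bounded by
\[
C\int_0^\infty\!\!\int_0^\infty\frac{e^{-(r+r')/\lambda}}{r+r'}\,dr\,dr'=C\lambda.
\]
This proves~\eqref{master}.

The limit~\eqref{sine} follows once we know that $\rho/\lambda\to\infty$. Suppose that $\rho/\lambda$ stays bounded along a subsequence. Then $\theta\leq\rho/a=\cO(a^{-1/3})$ tends to zero, and $a\sim N/M$ by~\eqref{zeta}. The function $\kappa(\theta)=\ln(\sin\theta/\theta)$ has $\kappa'(\theta)=\cO(\theta)$, so
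\[
\ln\frac{y_0}{y_+}=\kappa(\theta)-\kappa\Big(\frac\theta m\Big)+M\Big[\kappa(\theta)-\kappa\Big(\theta-\frac\theta m\Big)\Big]=\cO(\theta^2)=\cO\big((M/N)^{2/3}\big).
\]
This contradicts the assumption in (i).

\subsection{Airy-Kernel}

For $\theta=0$ the first term in~\eqref{split} vanishes. We have $\zeta=ma=N+a$, and so $\cS''(\zeta)=0$ by~\eqref{derivs}. Also $\cS'''(z)=[1+o(1)]/a^2$ for $z=\zeta+\cO(\lambda)$. Thus~\eqref{stirling} gives $f(\zeta+\lambda w)\to e^{w^3/3}$ for each fixed $w$. Substitute $s\to\zeta+\lambda s$ and $t\to\zeta+\lambda t$ in~\eqref{split}. The bounds~\eqref{majorant} allow dominated convergence, locally uniformly in $\xi$ and $\eta$, and we obtain
\begin{equation}
\frac1\lambda\,\widetilde K\Big(\frac\xi\lambda,\frac\eta\lambda\Big)\longrightarrow
\int_{e^{-i\pi/4}\infty}^{e^{i\pi/4}\infty}\frac{dt}{2\pi i}\int_{e^{-3i\pi/4}\infty}^{e^{3i\pi/4}\infty}\frac{ds}{2\pi i}\,\frac{e^{t^3/3-\eta t}}{e^{s^3/3-\xi s}}\,\frac1{t-s}.
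\end{equation}
Each path consists of two rays meeting at the origin. Insert $1/(t-s)=\int_0^\infty e^{-w(t-s)}dw$. Fubini's theorem applies because $\Re(t-s)=(|s|+|t|)/\sqrt2$. The two contour integrals become $\Ai(\eta+w)$ and $\Ai(\xi+w)$. This is~\eqref{airy}, and Theorem~\ref{thm:gue} is proved.\hfill$\square$

\section{Critical Kernels and Duality with Brownian Motion}\label{sec:duality}

In this section $a\in(0,\infty)$ is again a fixed parameter.

\subsection{Critical Regime in the Bulk}

Writing $\sinc(t-j)=\frac12\int_{-1}^1e^{i\pi w(j-t)}dw$, the average in~\eqref{limit} becomes $\frac12\int_{-1}^1e^{i\pi w(j-\eta)+a\pi^2w^2/2}dw$. Hence
\begin{equation}\label{cb}
\begin{split}
e^{(\xi^2-\eta^2)/(2a)}\cK_a(\xi,\eta)&=\frac1{\sqrt{8\pi a}}\sum_{j\in\mathbb{Z}}\int_{-1}^1dw\,\exp\Big[-\frac{j^2}{2a}+\Big(i\pi w+\frac\xi a\Big)j+\frac a2\Big(\pi w-\frac{i\eta}a\Big)^2\Big]\\
&=\frac1{2\pi a}\sum_{j\in\mathbb{Z}}e^{(\xi-\eta)j/a}\,\Re\operatorname{erfi}\Big[\pi\sqrt{\frac a2}+i\,\frac{j-\eta}{\sqrt{2a}}\Big].
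\end{split}
\end{equation}
These are the theta function form~\cite{LWW} and the error function form~\cite{ABKletter,ABK} of the critical bulk kernel.

As $a\to0$, the last step in the proof of Theorem~\ref{thm:finite} shows that $\cK_a$ tends to the picket fence. This is true at the soft edge as well. For $a\to\infty$, Poisson summation in $j$ gives
\begin{equation}
\cK_a(\xi,\eta)=\frac12\sum_{l\in\mathbb{Z}}e^{2\pi il\xi}\int_{-1}^1dw\,e^{i\pi w(\xi-\eta)-2\pi^2al(l+w)}=\sinc(\xi-\eta)+\cO(1/a).
\end{equation}

\subsection{Critical Regime at the Soft Edge}

Write the average in~\eqref{limit} as an integral over $t=\eta+i\sqrt a\,Z$, and move it to $\Re t=1$. The factor $(-1)^j/|j|!$ in~\eqref{Lsoft} is the residue of $\Gamma(s)$ at $s=j$. Thus
\begin{equation}\label{cs}
a\,e^{(\xi^2-\eta^2)/(2a)}\cK_a(\xi,\eta)=\int_{1+i\mathbb{R}}\frac{dt}{2\pi i}\oint\frac{ds}{2\pi i}\,\frac1{t-s}\,\frac{\Gamma(s)}{\Gamma(t)}\,\frac{e^{t^2/(2a)-\eta t/a}}{e^{s^2/(2a)-\xi s/a}},
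\end{equation}
where $s$ runs counter-clockwise around $(-\infty,0]$ at distance $\frac12$. In the variable $\chi=(\xi-\frac12)/a$, and likewise for $\eta$, this is the critical soft edge kernel of~\cite{ABK}.

Its limit $a\to\infty$ needs no further computation. If $k=N$ and $N/M\to a$, then $x(\xi)-\ln y_+\to\chi+\ln a-1$. Given $a_i\to\infty$, use Theorem~\ref{thm:finite} to pick $M_i,N_i\geq i$ with $|N_i/M_i-a_i|\leq1$ as follows. The first $i$ correlation functions of the left-hand side of~\eqref{airy} should differ by at most $1/i$, for arguments in $[-i,i]$, from those of $\cK_{a_i}$ in the variable $(2a_i^2)^{1/3}(\chi+\ln a_i-1)$. By Theorem~\ref{thm:gue}(ii) the former converge to the Airy correlation functions, and so do the latter.

\subsection{Dyson's Brownian Motion}

Let $H=\operatorname{diag}(1,\ldots,N)+\sqrt a\,H_1$, where the Hermitian matrix $H_1$ has density proportional to $\exp[-\operatorname{tr}H_1^2/2]$. The eigenvalues of $H$ form a determinantal point process with the kernel~\cite{J,KT}
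\begin{equation}\label{KH}
K_H(E,E')=\sum_{j=1}^N\Phi_a(E-j)\,\big\langle\ell_j(E'+i\sqrt a\,Z)\big\rangle.
\end{equation}
This has the same form as~\eqref{limit}, which explains the duality.

\begin{theorem}\label{thm:dual}
Fix $a\in(0,\infty)$. Let $N\to\infty$ in the bulk or soft edge case of~\eqref{cases}, and put $\mu=\ln(k/n)$. Then, locally uniformly,
\begin{equation}\label{dual}
e^{\mu(\xi-\eta)}K_H(k+a\mu+\xi,\,k+a\mu+\eta)\longrightarrow\cK_a(\xi,\eta).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{lagrange}, $\ell_{k+j}(k+t)=e^{\mu(t-j)}L_j^{(n)}(t)\,G_k(t)/G_k(j)$. Let $t=\eta+i\sqrt a\,Z$. For a polynomial $P$, a shift of the Gaussian integral gives $\langle P(t+a\mu)\rangle=e^{\mu\eta+a\mu^2/2}\langle P(t)e^{-\mu t}\rangle$. Moreover, $\Phi_a(\xi+a\mu-j)=e^{-\mu(\xi-j)-a\mu^2/2}\Phi_a(\xi-j)$. So the left-hand side of~\eqref{dual} equals
\[
\sum_{j=1-k}^{n-1}\Phi_a(\xi-j)\,\Big\langle L_j^{(n)}(t)\,\frac{G_k(t)}{G_k(j)}\Big\rangle.
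\]
Since $k\to\infty$, the claim follows from~\eqref{Gfacts},~\eqref{Lfacts} and dominated convergence.
\end{proof}

\section{Summary}\label{sec:summary}

We have proved the seven local limits of~\cite{ABK} for products of square complex Ginibre matrices with $M,N\to\infty$, and the duality of the critical kernels with Dyson's Brownian motion. The argument divides according to the size of the local ratio $a$, rather than the location in the spectrum. For bounded $a$ the power of the Gamma function becomes a heat kernel, and the location enters only through the limit of the Lagrange polynomials. For large $a$ the sign of one component of $\cS''$ controls the remainder in~\eqref{split}. That remainder is always $\cO(a^{2/3})$. It is negligible when $\rho\gg a^{2/3}$, and at the soft edge it produces the Airy-kernel. Kernels with the same structure occur for many other ensembles~\cite{GL,CZ}, and it would be interesting to see how far the two estimates carry over.

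\appendix

\section{The Kernel from Lagrange Interpolation}\label{app:kernel}

We use two published facts. First~\cite{AKW,AIK}, the joint density of the eigenvalues of $Y$ is proportional to
\[
\det\big[y_i^{\,j-1}\big]_{i,j=1}^N\,\det\big[w_j(y_i)\big]_{i,j=1}^N,\qquad w_j(y)=\int_{1+i\mathbb{R}}\frac{dt}{2\pi i}\,\Gamma(t+j-1)\,\Gamma(t)^{M-1}\,y^{-t}.
\]
Second~\cite{Bor}, a probability density proportional to $\det[P_j(x_i)]\det[Q_j(x_i)]$ with $\int P_jQ_l\,dx=\delta_{jl}$ is determinantal with the kernel $\sum_jP_j(x)Q_j(x')$.

In the variables $x_i=\ln y_i$, the Jacobian turns the first determinant into $\det[P_j(x_i)]$ with $P_j(x)=e^{jx}$. The ratios $\Gamma(t+j-1)/\Gamma(t)$ form a basis of the polynomials of degree less than $N$, and so do the $\ell_j$. Up to a constant, the second determinant is therefore $\det[Q_j(x_i)]$ with
\[
Q_j(x)=\int\frac{dt}{2\pi i}\,\ell_j(t)\,\frac{\Gamma(t)^M}{\Gamma(j)^M}\,e^{-xt}.
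\]
Fourier inversion on the line $\Re t=l$ gives $\int e^{lx}Q_j(x)\,dx=\ell_j(l)\Gamma(l)^M/\Gamma(j)^M=\delta_{jl}$. This proves~\eqref{kernel}, which is the residue expansion of the double contour formula in~\cite{KZ}.

\section{Comparison of the Scaling Variables}\label{app:compare}

\emph{The case $a<\infty$.} At the hard edge,~\eqref{unfold} is the unfolding of~\cite{ABK}. In the bulk, that paper uses
\[
x=m\psi(1+z_0)-\psi(N-z_0)+m\psi'(1+z_0)\,\widehat x,\qquad z_0\to\infty,\quad N-z_0\to\infty.
\]
Let $k$ be the integer nearest to $1+z_0$, and let $k-1-z_0\to\nu$. Then $\xi=\widehat x-\nu+o(1)$. At the soft edge, $x=m\psi(N)+M\psi'(N)\widehat x$ gives $\xi=\widehat x+o(1)$, and for $a>0$ the choice $x=m\ln N+\chi$ gives $\xi=a\chi+\frac12+o(1)$. These relations follow from $\psi(b)=\ln b-1/(2b)+\cO(b^{-2})$ and $\psi'(b)\sim1/b$. They hold locally uniformly together with their first derivatives, so Theorem~\ref{thm:finite} carries over to these variables. Our gauge factors differ from those of~\cite{ABK}. In particular, our picket fence kernel at the soft edge carries the extra factor $\Gamma(1-\eta)/\Gamma(1-\xi)$, which drops out of~\eqref{pf}.

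\emph{The sine-kernel.} In~\cite{ABK} the scale is the imaginary part of a root $z_{\rm s}$ of $m\psi(1+z_{\rm s})-\psi(N-z_{\rm s})-i\pi=\ln y_0$. Assume case (i) of Theorem~\ref{thm:gue} and put $z=z_{\rm s}+\frac12$. We have $\psi(w+\frac12)=\ln w+\cO(|w|^{-2})$ for large $w$ with $\Re w\geq0$, as well as $|\zeta-N|\geq a$ and $\rho\gg\lambda$. With the reflection formula, the equation becomes $\cS''(\zeta)(z-\zeta)+\cO(a^{-2})=0$ on the disc $|z-\zeta|\leq1$. The proof of Lemma~\ref{lem:cross} shows that $|\cS''(\zeta)|\geq c\rho/a^2$. By Rouch\'e's theorem there is a root in this disc, and its imaginary part may replace $\rho$ in~\eqref{sine}.

The condition $\Re z_{\rm s}\gg M$ is also written in~\cite{ABK} as $y_0\gg M^{M+1}/(N-M)$. This has to be read after taking $m$-th roots. Indeed, $(Ny_0)^{1/m}\geq|\zeta|$, with asymptotic equality when $|\zeta|=o(N)$. So for $N\gg M$ our assumption $a\to\infty$ is equivalent to $(Ny_0)^{1/m}/M\to\infty$.

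\emph{The Airy-kernel.} The variable of~\cite{ABK} is $2^{-1/3}\xi$, and its centre is the approximation $emN^M$ of $y_+$. We have $\ln y_+=\ln(emN^M)-1/(2M)+\cO(M^{-2})$. The two centres therefore agree on the scale $1/\lambda$ only if $N=o(M^{5/2})$. In general the exact value $y_+$ must be used, as in Theorem~\ref{thm:gue}(ii).

\end{document}
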